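# The Parisi breaking points as slopes of the quenched complexity of states and clusters in the Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supersymmetric calculation of Annibale, Cavagna, Giardina, Parisi and Trevigne predicts that the quenched complexity of TAP states leaves the equilibrium free energy with a slope fixed by the largest replica symmetry breaking point. The other breaking points were conjectured to play the same role for clusters of states. We prove this law at every level of the hierarchy, counting magnetizations as distinct when they are macroscopically separated. For each $q>0$ in the support of the Parisi measure, the complexity at self-overlap $q$ is $\beta x(q-)(f-f_{\rm eq})$ to first order in $f-f_{\rm eq}$. The result holds for the Sherrington–Kirkpatrick model throughout its glass phase, and for every finite mixture of even $p$-spin interactions in zero field. No replica ansatz, supersymmetry or stability hypothesis is used.

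## I. Introduction

The statics of a mean-field spin glass is summarized by Parisi's function $x(q)$, whose values are the breaking points of the overlap matrix. The free energy landscape is summarized by the complexity $\Sigma(f)$, the exponential rate of the number of Thouless–Anderson–Palmer (TAP) states at free energy $f$ [2,3]. How the first object determines the second is an old question.

Annibale, Cavagna, Giardina, Parisi and Trevigne [1] gave an answer for the Sherrington–Kirkpatrick (SK) model. They found that the quenched complexity is the Legendre transform of the static free energy in the largest breaking point $x_{\max}$, in agreement with Monasson's method [4]. Their derivation uses replicas, drops the modulus of a determinant, and selects a saddle point with Becchi–Rouet–Stora–Tyutin (BRST) supersymmetry. They regard it as reliable near the band edge, where it reads

$$\Sigma(f)\simeq\beta\,x_{\max}\,(f-f_{\rm eq}).\tag{1}$$

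They leave open the conjecture of [5], according to which the $i$-th breaking point gives the complexity of the clusters of level $i$ in the same way.

Later replica calculations found the supersymmetric solution of the SK model to be unstable at every $f\ne f_{\rm eq}$ [6], and the dominant states to be marginal and BRST-breaking all the way to the band edge [7]. The tangent (1) is therefore the part of the prediction that one can expect to survive, and its proof must allow for marginal states.

On the rigorous side, Chen, Panchenko and Subag [8] constructed the TAP free energy of clusters and showed that its optimum is the equilibrium free energy. This locates the band edge. Boursier [9] and Pei [10] obtained Legendre formulas for annealed bounds and for levels reached only by exponentially rare samples. For typical samples, the multiple valley theorems [11] give exponentially many separated near-optima, without the rate. The exponential law for the free energies of clusters in the Parisi picture [12] concerns excitations of order one, whereas (1) concerns excitations of order $N$.

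Here we prove (1), and its analogue for every other breaking point, with matching upper and lower bounds for typical samples. We do not claim the Legendre formula beyond its tangent.

The idea is to add a weak independent random field to the TAP free energy. Perturbing the disorder to find many valleys goes back to [11]; our task is to extract the exact constant. The optimum responds in two ways. Each cluster deforms elastically, and the optimum jumps between clusters. The statics gives the total response and random matrix theory controls the elastic part. The remainder measures the number of clusters.

Section II states the theorems and the known results we need. Section III computes the response. Section IV turns it into the two bounds on the complexity, and Section V concludes.

## II. Different levels, one law

### A. States and clusters

Write $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. Let $S_r=\{m\in[-1,1]^N:\|m\|^2=r\}$, and let $\mu_m=N^{-1}\sum_i\delta_{m_i}$.

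A *mixture* is a nonzero polynomial $\xi(s)=\sum_p\beta_p^2s^p$ with even degrees $p\ge2$. Its Hamiltonian is the centered Gaussian polynomial with $\mathbb EH(m)H(m')=N\xi(\langle m,m'\rangle)$, and we put $h=H/N$. The SK model is $\xi(s)=\beta^2s^2/2$. Free energies are multiplied by $-\beta$, so the best states are maxima.

For a probability measure $\zeta$ on $[0,1]$, write $\zeta(s)=\zeta([0,s])$ and solve

$$\partial_s\Phi_\zeta=-\tfrac12\xi''(s)\big(\Phi_\zeta''+\zeta(s)\Phi_\zeta'^2\big),\qquad\Phi_\zeta(1,y)=\log2\cosh y,$$

where primes on $\Phi$ are $y$-derivatives. The limiting free energy is [14]

$$P=-\beta f_{\rm eq}=\min_\zeta\Big[\Phi_\zeta(0,0)-\tfrac12\int_0^1s\,\xi''(s)\zeta(s)\,ds\Big].$$

The minimizer $\zeta_*$ is unique [16]. We put $x(s)=\zeta_*(s)$, $\Phi=\Phi_{\zeta_*}$ and $q_{\rm EA}=\max\operatorname{supp}\zeta_*$. The breaking point attached to the level $q$ is $x(q-)=\zeta_*([0,q))$, so $x_{\max}=x(q_{\rm EA}-)$.

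Following [8], for a law $\mu$ on $[-1,1]$ with second moment $r$ define

$$\Lambda_\zeta(r,a)=\inf_y\,[\Phi_\zeta(r,y)-ay],\qquad T(\mu,\zeta)=\int\Lambda_\zeta(r,a)\,d\mu(a)-\tfrac12\int_r^1s\,\xi''(s)\zeta(s)\,ds,$$

and put $\Lambda=\Lambda_{\zeta_*}$. We consider two TAP free energies,

$$\mathcal F(m)=h(m)+\min_\zeta T(\mu_m,\zeta)\quad\le\quad\mathcal F_*(m)=h(m)+T(\mu_m,\zeta_*).$$

The first is the generalized TAP free energy. By [8, Theorem 1], it is the free energy per replica of many real replicas confined to the cluster centered at $m$. The second is the classical TAP free energy whenever $r=\|m\|^2\ge q_{\rm EA}$:

$$\mathcal F_*(m)=h(m)-\frac1N\sum_{i,\pm}\frac{1\pm m_i}2\log\frac{1\pm m_i}2+\frac12\big[\xi(1)-\xi(r)-(1-r)\xi'(r)\big].$$

### B. The results

Let $\widehat{\mathcal F}$ be either functional. Let $e^{N\Sigma_{\widehat{\mathcal F}}}$ be the largest number of points, at mutual distances at least $\delta$, in

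$$\big\{m\in[-1,1]^N:\ \big|\|m\|^2-q\big|\le\eta,\ \ \widehat{\mathcal F}(m)\ge P-\epsilon\big\}.$$

In physical units, $\epsilon=\beta(f-f_{\rm eq})$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cN}$ for large $N$, where $c>0$ may depend on every parameter other than $N$.

**Theorem 1.** *Let $\xi$ be a mixture, let $q>0$ belong to $\operatorname{supp}\zeta_*$, and let $\theta>0$. If $\delta$, then $\eta$, then $\epsilon$ are chosen positive and small enough, then w.o.p.*

$$\big(x(q-)-\theta\big)\,\epsilon\ \le\ \Sigma_{\mathcal F}\ \le\ \Sigma_{\mathcal F_*}\ \le\ \big(x(q-)+\theta\big)\,\epsilon.\tag{2}$$

*The last inequality does not require $\delta$ to be small.*

**Theorem 2.** *If moreover $[0,q]\subset\operatorname{supp}\zeta_*$, both bounds on $\Sigma_{\mathcal F_*}$ hold with $\eta=0$.*

Lopatto [13] proved that $\operatorname{supp}\zeta_*=[0,q_{\rm EA}]$, with $q_{\rm EA}>0$, for the SK model at every $\beta>1$. Theorem 2 therefore applies to every $q\in(0,q_{\rm EA}]$ in that model. At $q=q_{\rm EA}$ it gives (1) for the classical TAP free energy used in [1].

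### C. What we take from the statics

Let $W$ be a Brownian motion and define

$$dY_s=\xi''x\,\Phi'(s,Y_s)\,ds+\sqrt{\xi''}\,dW_s,\qquad Y_0=0,$$

$$\alpha_s=\Phi'(s,Y_s),\qquad c_s=\Phi''(s,Y_s),\qquad\Gamma(s)=\mathbb E\alpha_s^2,\qquad\chi(s)=\int_s^1x(u)\,du.$$

We use five known facts.

**(F1)** [15,16,8] We have $0<\Phi_\zeta''\le1$, and $\Phi_\zeta'(s,\cdot)$ has range $(-1,1)$. Each $y$-derivative of positive order is bounded and jointly continuous in $(\zeta,s,y)$. Uniformly in $y$, $\Phi_\zeta(s,y)$ is Lipschitz in $s$ and in $\zeta(\cdot)\in L^1[s,1]$. The functions $\Lambda_\zeta(r,a)$ and $T(\mu,\zeta)$ are jointly continuous. Also $d\alpha_s=\sqrt{\xi''}\,c_s\,dW_s$.

**(F2)** [15] The support of $\zeta_*$ contains $0$. On the support, $\Gamma(s)=s$ and $\xi''(s)\mathbb Ec_s^2\le1$. In particular $q<1$ and $x(q-)>0$.

**(F3)** [17] $\partial P/\partial\beta_p=\beta_p\big(1-\int s^p\,d\zeta_*\big)$.

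**(F4)** [8, Theorems 2 and 12] If $r\in\operatorname{supp}\zeta_*$, then $\max_{S_r}\mathcal F\to P$ in probability. If $\mu$ has second moment $r<1$, the distribution functions of all minimizers of $T(\mu,\cdot)$ agree on $[r,1]$.

**(F5)** [18, Theorem 1] Let $\bar\xi$ be a mixture with normalized field $\bar h$, let $V$ be continuous on $[-1,1]$, and let $0<r<1$ and $b>0$. If $\varepsilon_N\to0$ slowly enough, then

$$\frac1{bN}\mathbb E\log\int_{|\|m\|^2-r|\le\varepsilon_N}e^{bN(\bar h(m)+\int Vd\mu_m)}\frac{dm}{2^N}\longrightarrow\mathcal Q_b,$$

where the integral is over $[-1,1]^N$. Writing Parisi's recursion in the control form of [16],

$$\mathcal Q_b=\inf_{\lambda,\gamma}\sup_u\Big\{\mathbb EV_{b,\lambda}(Y^u_r)-\frac12\int_0^r\bar\xi''\gamma\,(\mathbb Eu_s^2+s)\,ds-\lambda r\Big\}.\tag{3}$$

Here $\lambda\in\mathbb R$, $\gamma:[0,r]\to[0,b]$ is nondecreasing, $u$ is progressively measurable with $|u|\le1$, and

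$$V_{b,\lambda}(y)=\frac1b\log\int_{-1}^1e^{b(ay+V(a)+\lambda a^2)}\frac{da}2,\qquad Y_s^u=\int_0^s\bar\xi''\gamma u\,ds'+\int_0^s\sqrt{\bar\xi''}\,dW.$$

We also use the standard bound on Gaussian tensors: w.o.p. the normalized field of a mixture and its first three derivatives are bounded on $\{\|m\|\le1\}$, as multilinear forms for $\|\cdot\|$. On this event our functionals have a modulus of continuity independent of $N$. Their maxima over fixed sets concentrate w.o.p., by the Borell–TIS inequality.

Two consequences will be needed. The first is

$$\lim_N\mathbb E\max_{S_r}\Big[\bar h(m)+\int V\,d\mu_m\Big]=\lim_{b\to\infty}\mathcal Q_b.\tag{4}$$

To see this, let $a\in[-1,1]$ be a random variable with second moment $r$. Take an independent $X$ uniform on $[-1,1]$, and for small $\iota>0$ set

$$\tilde a=(1-\iota)a+\iota'\big(1-(1-\iota)|a|\big)X,\tag{5}$$

where $\iota'\asymp\sqrt\iota$ is chosen so that $\mathbb E\tilde a^2=r$. Then $|\tilde a|\le1$ and $|\tilde a-a|\le C\sqrt\iota$. Given $a$, the density of $\tilde a$ is at most $\iota^{-2}$.

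Apply (5) independently to the coordinates of a maximizer. This shows that the free energy in (F5) falls short of the maximum by at most $Cb^{-1}\log(1/\iota)$, plus an error that vanishes with $\iota$. The opposite inequality is immediate, and (4) follows.

The second consequence is an identity for the susceptibility. Itô's formula gives $d\,\mathbb Ec_s=-x\,d\Gamma$, and $c_1=1-\alpha_1^2$. Hence $\mathbb Ec_s=1-x(s)\Gamma(s)-\int_{(s,1]}\Gamma\,d\zeta_*$. By (F2),

$$\mathbb Ec_s+x(s)\big(\Gamma(s)-s\big)=\chi(s),\qquad0\le s\le1.\tag{6}$$

From now on $q$ is fixed as in Theorem 1. We write $x_-=x(q-)$ and $\chi_q=\chi(q)=\mathbb Ec_q$, and $\mu_*$ is the law of $\alpha_q$.

## III. The quenched response calculation

A *probe* is a second mixture $\omega$, with Hamiltonian $G$ independent of $H$. Put $g=G/N$, $\xi_t=\xi+t\omega$, and

$$\kappa(\omega)=\int_0^q\omega''\chi\,ds=\omega'(q)\chi_q+\int_0^qx\,\omega'\,ds.\tag{7}$$

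We will show that adding $\sqrt t\,g$ raises the optimum at level $q$ by $t\kappa(\omega)/2$, to first order in $t$. The first term of (7) is the elastic part.

We often condition on $H$. By Markov's inequality, an event that holds w.o.p. also holds w.o.p. given $H$, for all $H$ outside a set of exponentially small probability.

### A. The calculation

**Lemma 1.** *Let $\omega$ be a probe or zero. There is $C$ such that, for each $t\in(0,1]$ and each $1$-Lipschitz $\phi$, w.o.p. every $m\in[-1,1]^N$ satisfies, with $r=\|m\|^2$,*

$$\mathcal F_*(m)+\sqrt t\,g(m)+t\int\phi\,d\mu_m\le P+\frac t2\int_0^r\omega''\chi\,ds+t\,\mathbb E\phi(\alpha_r)+Ct^{3/2}.\tag{8}$$

*Proof.* By concentration and uniform continuity, it suffices to bound the expected maximum on each of finitely many spheres $S_r$, with $C$ independent of $r$. Use (4) with $\bar\xi=\xi_t$ and $V=\Lambda(r,\cdot)+t\phi$, and choose $\lambda=0$ and $\gamma=x$ in (3).

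The function $a\mapsto ay+\Lambda(r,a)$ has second derivative at most $-1$. Its maximum is $\Phi(r,y)$, attained at $\Phi'(r,y)$. Therefore

$$V_{b,0}(y)\le\Phi(r,y)+t\phi(\Phi'(r,y))+t^2/2.$$

For any control $u$, Itô's formula and the Parisi equation give

$$\mathbb E\Phi(r,Y_r^u)-\frac12\int_0^r\xi_t''x\,\mathbb Eu_s^2\,ds=\Phi(0,0)+\frac t2\int_0^r\omega''\,\mathbb E(\Phi''+x\Phi'^2)(s,Y^u_s)\,ds-\frac{D^2}2,$$

where $D^2=\int_0^r\xi_t''x\,\mathbb E(u_s-\Phi'(s,Y_s^u))^2ds$.

Gronwall's lemma gives $\mathbb E|Y^u_s-Y_s|\le C(D+\sqrt t)$. We can thus replace $Y^u$ by $Y$ in the terms of order $t$, at a cost $Ct(D+\sqrt t)\le D^2/2+C't^{3/2}$. It remains to subtract $\frac12\int_0^rs\xi_t''x$ and $\frac12\int_r^1s\xi''x$, and to use (6). ∎

For a constant $B$, set

$$L=\big\{m\in[-1,1]^N:\big|\|m\|^2-q\big|\le\eta,\ \mathcal F_*(m)\ge P-Bt\big\}.$$

Below, $t$ and $\eta$ are small and are fixed before $N\to\infty$. The symbol $o(1)$ denotes a quantity bounded by a deterministic function of $(t,\eta)$ that tends to zero with $(t,\eta)$ and is independent of $N$ and $m$. We write $o(t)=t\,o(1)$. Constants $C$ do not depend on $t$, $\eta$ or $N$.

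**Lemma 2.** *The following hold w.o.p.*

*(a) $\max\mathcal F_*\le P+t$ on the whole cube.*

*(b) For all $m\in L$, the Wasserstein distance $W_1(\mu_m,\mu_*)$ is $o(1)$.*

*(c) For a fixed probe, $\mathbb E[\sup_Lg\mid H]\le C\sqrt t$.*

*(d) If $W_1(\mu_m,\mu_*)=o(1)$, every minimizer $\zeta_m$ of $T(\mu_m,\cdot)$ satisfies $\int_{\|m\|^2}^1|\zeta_m(s)-x(s)|\,ds=o(1)$.*

Statements close to (b) and (d) appear in [10, Corollary 6] and [8].

*Proof.* For (a), use (8) with $\omega=0$, $\phi=0$ and a sufficiently small parameter. For (b), use it with $\omega=0$, parameter $\sqrt t$, and $\phi$ in a finite $t$-net of the $1$-Lipschitz functions vanishing at $0$. For (c), use it with $\phi=0$, followed by concentration in $G$.

For (d), (F4) and (a) provide $m\in L\cap S_q$ with $\mathcal F_*(m)-\mathcal F(m)\le(B+1)t$. By (b) and continuity, $\zeta_*$ minimizes $T(\mu_*,\cdot)$. As $\mu_m\to\mu_*$, every limit point of $\zeta_m$ also minimizes it. The uniqueness in (F4) finishes the proof. ∎

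### B. The bound is attained

**Proposition 3.** *For each probe there are radii $r_t\to q$ such that w.o.p.*

$$\max_{S_{r_t}}\,(\mathcal F+\sqrt t\,g)\ge P+\tfrac t2\kappa(\omega)-o(t).$$

*If $[0,q]\subset\operatorname{supp}\zeta_*$, the same bound holds for $\max_{S_q}(\mathcal F_*+\sqrt t\,g)$.*

*Proof.* Let $P_t$, $\zeta_t$ and $T_t$ refer to the mixture $\xi_t$. Uniqueness of the Parisi measure implies $\zeta_t\to\zeta_*$. We can therefore choose $r=r_t\in\operatorname{supp}\zeta_t$ with $r_t\to q$. By (F3),

$$P_t=P+\frac t2\int_0^1x\,\omega'\,ds+o(t).\tag{9}$$

We compare $T_t$ with $T$ by a change of time. For $s\in[r,1]$ define $\tau(s)\ge s$ by

$$\xi'(\tau(s))=\xi'(s)+t\,\Omega(s),\qquad\Omega(s)=\omega'(s)-\omega'(r).$$

Extend $\zeta(\cdot)$ by $1$ to the right of $1$. At time $r$, the Parisi solution for $(\xi_t,\zeta\circ\tau)$ equals $\Phi_\zeta(r,\cdot)+t\Omega(1)/2$. Indeed, the extra interval $[1,\tau(1)]$ only adds that constant to $\log2\cosh$. The substitution $u=\tau(s)$ gives

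$$\int_r^1s\,\xi_t''(s)\,\zeta(\tau(s))\,ds=\int_r^1u\,\xi''\zeta\,du-t\int_r^1\Omega\,\zeta\,du+t\,\Omega(1)+O(t^2).$$

Hence, uniformly in $\zeta$ and in $\mu$ with second moment $r$,

$$T_t(\mu,\zeta\circ\tau)=T(\mu,\zeta)+\frac t2\int_r^1\Omega\,\zeta\,du+O(t^2).$$

Apply (F4) to $\xi_t$. It gives, w.o.p., a point $m\in S_r$ with

$$\mathcal F(m)+\sqrt t\,g(m)\ge P_t-\frac t2\int_r^1\Omega\,\zeta_m\,du-Ct^2.$$

In particular $\mathcal F_*(m)\ge P-C\sqrt t$. Lemma 2(b,d), with $\sqrt t$ in place of $t$, lets us replace $\zeta_m$ by $x$ at cost $o(t)$. Equations (9) and (7) now give the first claim.

For the second claim, use (4) with $r=q$, $\bar\xi=\xi_t$ and $V=\Lambda(q,\cdot)$. We test (3) with a martingale, an idea used in [22]. Put $\iota=b^{-2}$ and $u=(1-\iota)\alpha$, and obtain $\tilde a$ from $a=\alpha_q$ by (5). The Gibbs variational principle gives

$$\mathbb EV_{b,\lambda}(Y_q^u)-\lambda q\ge\mathbb E\big[u_qY^u_q+\Lambda(q,\tilde a)\big]-Cb^{-1}\log b.$$

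On $[0,q]$ we have $\Gamma(s)=s$, and so $\mathbb Ec_s=\chi(s)$ by (6). Therefore

$$\mathbb E\,u_qY_q^u=\int_0^q\xi_t''\gamma\,\mathbb Eu_s^2\,ds+(1-\iota)\int_0^q\sqrt{\xi_t''\xi''}\,\chi\,ds.$$

The terms of (3) containing $\gamma$ add up to $\frac12\int_0^q\xi_t''\gamma(\mathbb Eu_s^2-s)\,ds\ge-Cb\iota$. These bounds are uniform in $\lambda$ and $\gamma$, so

$$\lim_b\mathcal Q_b\ge\mathbb E\Lambda(q,\alpha_q)+\int_0^q\sqrt{\xi_t''\xi''}\,\chi\,ds=\mathbb E\Lambda(q,\alpha_q)+\int_0^q\xi''\chi\,ds+\tfrac t2\kappa(\omega)+o(t).$$

Finally, Itô's formula gives

$$\mathbb E\Lambda(q,\alpha_q)=\mathbb E[\Phi(q,Y_q)-\alpha_qY_q]=\Phi(0,0)-\frac12\int_0^qs\,\xi''x\,ds-\int_0^q\xi''\chi\,ds.$$

Subtracting $\frac12\int_q^1s\xi''x$ completes the proof. ∎

### C. Separating the elastic part

Let $d(a)=-\partial_a^2\Lambda(q,a)$, so that $d(\alpha_q)=1/c_q$. For $m$ with $r=\|m\|^2$ define, on the coordinates with $|m_i|<1$,

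$$E_i(m)=\partial_iH(m)+\partial_a\Lambda(r,m_i)-\xi''(q)\chi_q\,m_i,$$

$$K(m)=\operatorname{diag}\big(d(m_i)+\xi''(q)\chi_q\big)-\nabla^2H(m).$$

For $r=q=q_{\rm EA}$, the equations $E_i=0$ are the classical TAP equations.

**Lemma 4.** *Fix a compact $J\subset(-1,1)$, and let $t'$ be $t$ or $\sqrt t$. W.o.p. the following holds for all $m\in L$. If $v$ is supported on $\{i:m_i\in J\}$, with $\max_i|v_i|=o(1)$ and $\|v\|^2+|\langle m,v\rangle|\le Ct'$, then*

$$\mathcal F_*(m+v)=\mathcal F_*(m)+\langle E(m),v\rangle-\tfrac12\langle v,K(m)v\rangle+t'o(1).\tag{10}$$

*Moreover,*

$$\frac1N\sum_{i:\,m_i\in J}|E_i(m)|=o(1).\tag{11}$$

*Proof.* First expand $h$ and $\Lambda(r,\cdot)$ to second order, keeping $r$ fixed. The error is $o(1)\|v\|^2$. Then move $r$ to $\|m+v\|^2=r+2\langle m,v\rangle+\|v\|^2$, keeping $\mu=\mu_{m+v}$ fixed. By the Parisi equation, the derivative at an intermediate radius $s$ is, almost everywhere,

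$$-\frac{\xi''(s)}2\Big[\int\Phi''\,d\mu+x(s)\Big(\int a^2d\mu-s\Big)\Big].$$

Here $\Phi''$ is evaluated where $\Phi'(s,\cdot)=a$, and is $0$ at $a=\pm1$. By Lemma 2(b), this derivative is $-\frac12\xi''(q)\chi_q+o(1)$. This proves (10).

For (11), take $t'=\sqrt t$ and $v_i=\sqrt t\,\operatorname{sign}(E_i)\mathbf 1(m_i\in J)$. Then use $\mathcal F_*(m+v)-\mathcal F_*(m)\le(B+1)t$. ∎

Thus every point that we count is an approximate solution of the TAP equations.

The matrix $K$ need not be positive definite, so we use a regularized inverse. The uniform control of Hessian spectra and their description by free convolution follow [21,10].

**Lemma 5.** *For $\theta>0$ there are an arbitrarily small $\rho>0$ and a constant $\lambda_0>0$ such that, for small $t$ and $\eta$, w.o.p. the following holds. Each $z\in L$ has a symmetric matrix $A$, depending only on $H$ and $z$ and supported on $I\times I$ with $I=\{i:|z_i|\le1-\rho\}$, such that*

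$$0\preceq A\preceq\lambda_0^{-1},\qquad AK(z)A\preceq A,\qquad N^{-1}\operatorname{tr}A\ge\chi_q-\theta.$$

*Proof.* Let $K_I$ be the principal submatrix of $K(z)$ on $I$. Take $A=\varphi(K_I)$, with $\varphi(\lambda)=1/\max(\lambda,\lambda_0)$. The first two properties are immediate.

Consider deterministic points $z$ with $\mu_z\to\mu_*$, and take $\rho$ such that $\mu_*$ has no atom at $\pm(1-\rho)$. Up to a perturbation of rank two, $\nabla^2H(z)$ is a GOE matrix with off-diagonal variance $\xi''(\|z\|^2)/N$. The eigenvalue counting measure of $K_I$, divided by $N$, therefore converges to a deformed semicircle measure $\sigma$ [19]. For $u\ge0$ put

$$R(u)=\mathbb E\,\frac{\mathbf 1(|\alpha_q|\le1-\rho)}{d(\alpha_q)+u},\qquad\lambda(u)=\xi''(q)\big(\chi_q-R(u)\big)-u.$$

Biane's description of $\sigma$ [19] says that, if $\xi''(q)|R'(u)|<1$, then $\lambda(u)\notin\operatorname{supp}\sigma$ and $\int(\lambda-\lambda(u))^{-1}d\sigma(\lambda)=R(u)$. By (F2), the condition holds for every $u>0$. Since $\lambda(0)\ge0$ and $\lambda(\infty)=-\infty$, the measure $\sigma$ is supported on $[0,\infty)$.

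For $\rho=0$ we have $R(0)=\chi_q$. Hence a small $u>0$ satisfies $R(u)>\chi_q-\theta$ and $\lambda(u)<0$. Both inequalities persist for small $\rho$. With $\lambda_0=-\lambda(u)$,

$$\int\varphi\,d\sigma\ge\int\frac{d\sigma(\lambda)}{\lambda+\lambda_0}=R(u)>\chi_q-\theta.$$

The rank-two perturbation changes $N^{-1}\operatorname{tr}\varphi(K_I)$ by $O(1/N)$, and Lipschitz spectral statistics concentrate at speed $N^2$ [20]. So, for each fixed $z$ with $\mu_z$ near $\mu_*$, the trace bound holds with a fixed margin outside an event of probability $e^{-cN^2}$.

Take a union bound over a grid of mesh $1/N$ in each coordinate, which has $e^{O(N\log N)}$ points. Rounding $z$ to the grid without changing $I$ alters $K_I$ by $O(1/N)$ in operator norm. Lemma 2(b) completes the proof. ∎

The next proposition constructs the elastic deformation at every point of $L$ at once. This matters because we will apply it to points that depend on $G$.

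**Proposition 6.** *Fix a probe $\omega$ and constants $B,\theta>0$. For small $t$ and $\eta$, w.o.p. each $m\in L$ admits numbers $\ell,k,\nu$ and points $m^s\in S_{\|m\|^2}$, $|s|\le1$, such that*

$$\|m^s-m\|\le C\sqrt t,\qquad|k|\le C,\qquad\nu-\tfrac k2\ge\tfrac12\,\omega'(q)\chi_q-\theta,\tag{12}$$

*and, uniformly in $s$,*

$$\mathcal F_*(m^s)=\mathcal F_*(m)+t\big(s\ell-\tfrac12s^2k\big)+o(t),\tag{13}$$

$$\sqrt t\,g(m^s)=\sqrt t\,g(m)+t\,s\nu+o(t),\tag{14}$$

$$(\mathcal F_*-\mathcal F)(m^s)\le(\mathcal F_*-\mathcal F)(m)+o(t).\tag{15}$$

*Proof.* Apply Lemma 5 with tolerance $\theta/(2\omega'(q))$, taking $\rho$ so small that $\mathbb E[\alpha_q^2;\,|\alpha_q|\le1-\rho]>q/2$. Let $\Delta>0$ be a small constant, to be fixed in Step 3. Constants $C$ may depend on $\Delta$; constants $C_1$ do not.

*Step 1: a small net.* Let $Z$ be a maximal $\Delta$-separated subset of $L$, chosen from $H$ alone. The field $g_0$ of the probe $s^2$ satisfies

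$$N\,\mathbb E\big(g_0(m)-g_0(m')\big)^2\ge\tfrac12\|m-m'\|^2\,\|m+m'\|^2.\tag{16}$$

Each $z\in Z$ has at most one $z'\in Z$ with $\|z+z'\|<\Delta/2$. Discarding one point of each such pair leaves at least half of $Z$. Sudakov's inequality for the remaining points, together with Lemma 2(c), gives $|Z|\le e^{CtN}$.

*Step 2: Gaussian estimates.* For $z\in Z$ put $w=A\nabla G(z)$. The vector $\nabla G(z)$ has covariance $\omega'(\|z\|^2)\,\mathrm{Id}+\omega''(\|z\|^2)zz^{\mathsf T}/N$. Given $H$, the vector $w$ is therefore Gaussian, with covariance at most $C_1\mathrm{Id}$. We claim that w.o.p., for all $z\in Z$,

$$\big|\langle\nabla G(z),w\rangle-\omega'(\|z\|^2)N^{-1}\operatorname{tr}A\big|\le C\sqrt t,\tag{17}$$

$$\|(|w|-M)_+\|\le C_1e^{-M}+C\sqrt t\qquad\text{for }M\in\{0,\Delta^{-1/2},t^{-1/4}\},\tag{18}$$

$$|\langle\phi(m),w\rangle|\le C\sqrt t.\tag{19}$$

Functions act coordinatewise. In (19), $m$ is any point of $L$ within distance $\Delta$ of $z$, and $\phi$ is any $1$-Lipschitz function bounded by $1$.

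For fixed $z$, each estimate fails with probability at most $e^{-C'tN}$, where $C'$ can be made as large as we wish by increasing $C$. For (17) this is the Hanson–Wright inequality, and for (18) it is Gaussian concentration.

For (19), first fix $\phi$. By (16), the increments of $m\mapsto\langle\phi(m),w\rangle$ on the ball around $z$ are dominated by those of $Cg_0$. The Sudakov–Fernique inequality and Lemma 2(c) bound the expected supremum by $C\sqrt t$. Now apply Borell–TIS, and use a finite $t$-net of functions $\phi$. A union bound over $Z$ proves the claim.

*Step 3: the direction.* Given $m\in L$, choose $z\in Z$ within distance $\Delta$. Let $0\le\psi\le1$ be a smooth function, equal to $1$ on $[-1+\rho/2,1-\rho/2]$ and supported in $J=[-1+\rho/4,1-\rho/4]$. Define $\bar w_i$ by clipping $w_i$ to $[-t^{-1/4},t^{-1/4}]$ and multiplying by $\psi(m_i)$. By (18) and (19),

$$|\langle\phi(m),\bar w\rangle|\le C\sqrt t\,\|\phi\|_{C^1(J)}.\tag{20}$$

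Set

$$\nu=\langle\nabla G(m),\bar w\rangle,\qquad k=\langle\bar w,K(m)\bar w\rangle,\qquad\ell=t^{-1/2}\langle E(m),\bar w\rangle.$$

At most a fraction $\Delta^{3/2}$ of the coordinates have $|m_i-z_i|>\Delta^{1/4}$. By (18), the restriction of $w$ to them has norm at most $C_1\Delta^{1/4}+o(1)$. On the other coordinates of $I$ we have $\psi(m_i)=1$ and $|d(m_i)-d(z_i)|\le C_1\Delta^{1/4}$.

Using also the derivative bounds on $H$ and $G$, we find that $\nu$ and $k$ are within $C_1\Delta^{1/4}+o(1)$ of $\langle\nabla G(z),w\rangle$ and $\langle w,K(z)w\rangle$ respectively. The second of these is at most the first, since $AK(z)A\preceq A$. For small $\Delta$, (17) therefore gives $\nu\ge\omega'(q)\chi_q-\theta$ and $k\le\nu+\theta$. This proves the last inequality in (12).

*Step 4: the points.* Put $n_i=\psi(m_i)m_i$, so that $\langle m,n\rangle\ge q/2$. By (20), $\langle m,\bar w\rangle=O(\sqrt t)$. Hence there is $a_s=O(t)$ for which

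$$m^s=m+s\sqrt t\,\bar w+a_sn$$

has the same norm as $m$. Only coordinates with $m_i\in J$ move, each by $O(t^{1/4})$, so $m^s$ lies in the cube.

Equation (13) follows from (10), because $a_s\langle E(m),n\rangle=o(t)$ by (11). Equation (14) is Taylor's formula.

For (15), let $\zeta=\zeta_{m^s}$, $r=\|m\|^2$ and $\phi=\Lambda(r,\cdot)-\Lambda_\zeta(r,\cdot)$. By Lemma 2(d) and (F1), $\phi$ is $o(1)$ in $C^2$ on a neighborhood of $J$. Since $\zeta$ is optimal at $m^s$ and admissible at $m$,

$$(\mathcal F_*-\mathcal F)(m^s)-(\mathcal F_*-\mathcal F)(m)\le\int\phi\,d(\mu_{m^s}-\mu_m)=s\sqrt t\,\langle\phi'(m),\bar w\rangle+o(t).$$

The right side is $o(t)$ by (20). ∎

## IV. From the response to the complexity

We now use the probes $(s/q)^p$ with $p$ even and large. For them, the second term of (7) is at most $x_-$ and tends to $x_-$ as $p\to\infty$. Since $\theta$ is arbitrary, it suffices to prove (2) with slopes that tend to $x_-$ as $\theta\to0$.

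### A. Complexity vs response: the upper bound

We may assume $\delta^2<q$ and $\theta<1$. Take $\omega(s)=(s/q)^p$, with $p$ so large that $\omega(q-\delta^2/32)<\theta/2$. Put

$$t=\frac{2\epsilon}{x_-+3\theta},\qquad B=\epsilon/t.$$

Choose, from $H$ alone, a $\delta$-separated family of $e^{N\Sigma}$ points of $L$, where $\Sigma=\Sigma_{\mathcal F_*}$.

We first adjust the family, as in Ekeland's variational principle. Replace each point $z$ by a maximizer $m$, on the same sphere, of $\mathcal F_*(\cdot)-t^{3/4}\|\cdot-z\|$. Then $m\in L$, and $\|m-z\|\le Ct^{1/4}$ by Lemma 2(a). Moreover

$$\mathcal F_*(m^s)-\mathcal F_*(m)\le t^{3/4}\|m^s-m\|=o(t).$$

By (13), $|\ell|\le C|s|+o(1)/|s|$ for all $0<|s|\le1$. Hence $\ell=o(1)$ at every point of the new family.

The new family is $\delta/2$-separated. After discarding at most half of it, we have $\|m\pm m'\|\ge\delta/4$ for all distinct pairs. Thus $|\langle m,m'\rangle|\le q+\eta-\delta^2/32$, and for small $\eta$,

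$$N\,\mathbb E\big[(g(m)-g(m'))^2\mid H\big]\ge2(1-\theta).$$

Compare with independent Gaussians by the Sudakov–Fernique inequality. Together with concentration, this shows that w.o.p. some point of the family has $g(m)\ge\sqrt{2(1-\theta)\Sigma}-t$.

Apply (12)–(14) to that point with $s=1$:

$$(\mathcal F_*+\sqrt t\,g)(m^1)\ge P-\epsilon+\sqrt{2t(1-\theta)\Sigma}+\tfrac t2\omega'(q)\chi_q-t\theta-o(t).$$

By (8) and (7), the left side is at most $P+\frac t2(\omega'(q)\chi_q+x_-)+o(t)$. The elastic terms cancel. For small $t$ and $\eta$ we are left with

$$\sqrt{2t(1-\theta)\Sigma}\le\epsilon+\tfrac t2(x_-+3\theta)=2\epsilon.$$

Therefore $\Sigma\le\epsilon\,(x_-+3\theta)/(1-\theta)$. This is the upper bound in both theorems.

### B. Complexity vs response: the lower bound

Let $\theta<x_-/3$. We use two independent probes $\omega_j(s)=(s/q)^{jp}$, $j=1,2$, with fields $g_j$. Choose $p$ even and so large that $x_j=\int_0^qx\,\omega_j'\,ds\in[x_--\theta,x_-]$ for both. By (7),

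$$\kappa_j:=\kappa(\omega_j)=\frac{jp\chi_q}q+x_j,\qquad2\kappa_1-\kappa_2\ge x_--2\theta.\tag{21}$$

The elastic terms drop out of the last combination, which is the reason for using two probes.

Put $\omega=\omega_1+\omega_2$, $g=g_1+g_2$, $\kappa=\kappa_1+\kappa_2$ and $t=\epsilon/(x_-+2\theta)$. For Theorem 1, take $\widehat{\mathcal F}=\mathcal F$ and $r=r_t$ from Proposition 3. For Theorem 2, take $\widehat{\mathcal F}=\mathcal F_*$ and $r=q$. Let $U=\widehat{\mathcal F}+\sqrt t\,g$ on $S_r$, and let

$$\mathcal M=\{m\in S_r:U(m)\ge\max U-t^2\}.$$

We apply Section III with window $|r-q|$, so $o(1)$ now refers to $t\to0$.

*Step 1: energies on $\mathcal M$.* By Proposition 3 and (8), w.o.p. every $m\in\mathcal M$ satisfies

$$(\mathcal F_*+\sqrt t\,g)(m)=P+\tfrac t2\kappa+o(t),\qquad(\mathcal F_*-\widehat{\mathcal F})(m)=o(t).\tag{22}$$

Apply (8) again, with $g_j$ multiplied by $1\pm a$ for a fixed $a>0$. Subtracting (22) gives $\pm a\sqrt t\,g_j(m)\le\frac t2(\pm2a+a^2)\kappa_j+o(t)$. Since $a$ is arbitrary,

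$$g_j(m)=\sqrt t\,(\kappa_j+o(1)),\qquad\mathcal F_*(m)=P-\tfrac t2\kappa+o(t).\tag{23}$$

In particular $\mathcal M\subset L$, with $B=\kappa$.

*Step 2: undoing the deformation.* Apply Proposition 6 to $m\in\mathcal M$. By (8) and (22), moving from $m$ to $m^s$ raises $\mathcal F_*+\sqrt t\,g$ by at most $o(t)$. Hence $s(\ell+\nu)-s^2k/2\le o(1)$ for $|s|\le1$, which forces $\ell=-\nu+o(1)$.

Now take $s=-1$. By (12), (13), (15), (22) and (23),

$$\widehat{\mathcal F}(m^{-1})\ge P-\tfrac t2\kappa+t\big(\nu-\tfrac k2\big)-o(t)\ge P-\tfrac t2(x_1+x_2)-t\theta-o(t)\ge P-\epsilon.$$

Let $Z$ be a maximal $\delta$-separated subset of $\{z\in S_r:\widehat{\mathcal F}(z)\ge P-\epsilon\}$, chosen from $H$ alone. We have shown that, for small $t$, every point of $\mathcal M$ is within distance $2\delta$ of $Z$. It remains to prove that $Z$ is large.

*Step 3: integration by parts.* Fix $H$ outside a set of exponentially small probability. Choose a deterministic net $D\subset S_r$ with $|D|\le e^{C_tN}$, so fine that w.o.p. $\max_DU\ge\max_{S_r}U-t^2/2$. Put $b=2(C_t+1)/t^2$. Then w.o.p. the Gibbs measure on $D$ with weights $e^{bNU}$ gives mass at most $e^{-N}$ to the complement of $\mathcal M$.

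Let $\mathbf E$ average over $G$ and over two independent samples $m,m'$ from this measure. The exceptional events contribute exponentially little to the averages below, because $b$ does not depend on $N$ and $\max|g_j|$ has bounded second moment.

Introduce the unit tensors $\varphi_j(m)=(m/\sqrt{Nr})^{\otimes jp}$, and put $y=(\langle m,m'\rangle/r)^p\in[0,1]$. Then $\varphi_j(m)\cdot\varphi_j(m')=y^j$. For any map $\pi:D\to S_r$ independent of $G$, Gaussian integration by parts and the symmetry between $m$ and $m'$ give

$$\mathbf E\,g_j(\pi m)=b\sqrt t\,\omega_j(r)\,\mathbf E\,Q_j,\tag{24}$$

where

$$Q_j=\tfrac12\big(\varphi_j(\pi m)-\varphi_j(\pi m')\big)\cdot\big(\varphi_j(m)-\varphi_j(m')\big).$$

For the identity map, $Q_j=1-y^j$. Since $\omega_j(r)=1+o(1)$, (23) yields

$$b\,\mathbf E(1-y^j)=\kappa_j+o(1).\tag{25}$$

Now $(1-y)^2=2(1-y)-(1-y^2)$, so (21) gives

$$b\,\mathbf E(1-y)^2\ge x_--2\theta-o(1).\tag{26}$$

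*Step 4: rounding to $Z$.* Let $\pi m$ be a point $z\in Z$ that maximizes $|\langle z,m\rangle|$. Since $p$ is even, it also maximizes $\varphi_j(z)\cdot\varphi_j(m)$. Comparing $\pi m$ with $\pi m'$ at both $m$ and $m'$ shows that

$$Q_j\ge0\quad\text{for every pair }m,m'.$$

This monotonicity controls the pairs of nearby points that are rounded differently.

For $m\in\mathcal M$, Step 2 gives $|\langle\pi m,m\rangle|\ge r-2\delta^2$. For small $\delta$ and $r\ge q/2$ it follows that

$$|\varphi_j(\pi m)-\varphi_j(m)|\le\delta_1:=4\delta\sqrt{p/q}.$$

Hence, for $m,m'\in\mathcal M$, we have $Q_j\ge1-y^j-\sqrt2\,\delta_1$. Since $Q_j\ge0$ and $0\le1-y^j\le1$,

$$Q_j\ge(1-y^j)\,Q_j\ge(1-y)^2-\sqrt2\,\delta_1(1-y^j).$$

Choose $\delta$ so small that $\sqrt2\,\delta_1\max_j\kappa_j\le\theta/2$. This choice depends only on $\xi$, $q$ and $\theta$. Equations (24)–(26) then give, for small $t$,

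$$\mathbf E\,g_j(\pi m)\ge\sqrt t\,(x_--3\theta),\qquad j=1,2.$$

On the other hand, $Z$ does not depend on $G$. The elementary bound on a maximum of Gaussians therefore gives

$$2\sqrt t\,(x_--3\theta)\le\mathbb E\big[\max_Zg\mid H\big]\le\sqrt{2\,\omega(r)\,N^{-1}\log|Z|}.$$

Since $\omega(r)=2+o(1)$,

$$\frac1N\log|Z|\ge(1-o(1))\,\frac{(x_--3\theta)^2}{x_-+2\theta}\,\epsilon.$$

In Theorem 1, $|r_t-q|\le\eta$ once $\epsilon$ is small. In Theorem 2, $r=q$. In both cases $Z$ is an admissible family, and the two theorems are proved. ∎

## V. Conclusions

The band-edge law (1), derived in [1] from a supersymmetric saddle point, holds for typical samples and extends to the whole Parisi hierarchy: *the breaking point at level $q$ is the initial slope of the quenched complexity of the clusters at that level.* This proves the cluster conjecture recalled in [1] to first order in $f-f_{\rm eq}$, for macroscopically distinct clusters. In the SK model it means that the entire function $x(q)$ can be recovered by counting.

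The upper bound applies to every separated subset of the superlevel set. It therefore covers stable states, saddles and marginal states alike. At the band edge, BRST-breaking solutions in that set cannot give a larger slope than the supersymmetric one, as long as they are counted at macroscopic resolution.

Three questions are not settled here. We do not determine the complexity at a finite distance from the band edge. Our lower bound produces solutions of the TAP equations only in the approximate sense (11). Finally, our count does not resolve exact solutions that are closer than $\delta$.
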